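# An order barrier of 16/9 for impulse control along a plane curve with 0–1 intervention matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how accurate a discretization of an impulse control problem can be when each discrete impulse leads to a single node. These are the schemes for which Chancelier, Messaoud and Sulem verified the convergence of policy iteration. We treat the equation

$$\max(\Delta\Phi-\Phi+f,\ \mathbb M\Phi-\Phi)=0,\qquad \mathbb M\Phi(x)\stackrel{\rm def}{=}\max_{\zeta\in Z}\Phi(x+\gamma(\zeta))-1, \tag{1}$$

on a two-dimensional torus, where $\gamma$ describes a smooth arc of nonzero curvature. Take any such scheme that is monotone, has bounded second moments and is chosen independently of $f$. If it has $N$ nodes and fill distance $\delta$, its worst error over the translates of one fixed smooth $f$ is at least $cN^{-8/9}-\delta^2$. For an arc of parabola we construct schemes on quasi-uniform grids with error $O(N^{-8/9}\log^4N)$ for every $f\in C^2$. Up to logarithms, the best order in the mesh size is then exactly $16/9$, whereas interpolated impulses give order $2$. On lattices the order is at most $4/3$. If impulses must land exactly on nodes, $4/3$ is the best order on any quasi-uniform grid for certain analytic arcs.

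**Key words** Impulse control – Quasi-variational inequalities – Monotone schemes – Order barrier – Policy iteration – Incidence bounds

## 1 Introduction

Chancelier, Messaoud and Sulem [5] use policy iteration to solve $v=\max(Lv,Bv)$ when $L$ is a contraction and $B$ is only nonexpansive. They check their abstract hypotheses for one class of operators: $B$ is a maximum of affine maps with strictly lower triangular 0–1 matrices, so that an intervention moves the state to one earlier node. To bring quasi-variational inequalities into this class, they retain the impulses that land on the grid. They leave the choice of the grid free and do not estimate the discretization error.

Later work admits more general matrices. Azimzadeh and Forsyth [3] analyse policy iteration by means of weakly chained diagonal dominance, and schemes with interpolated impulses are shown to converge in [2]. Upper bounds on the error are available for finite elements [7], monotone schemes [4] and penalization [15]. We know of no lower bound for the class of [5]. It is not obvious that this class loses any accuracy. The nodes may be placed so that many impulses land on them, the rewards may be corrected, and the controlled chain may wait until it reaches a node that has a good impulse.

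We show that for (1) a loss remains, and we find its size up to logarithms. Section 2 proves the lower bound $cN^{-8/9}-\delta^2$. It allows arbitrary nodes, targets and rewards, provided they do not depend on $f$. Section 3 gives an error estimate on perturbed lattices. Section 4 uses it to attain the exponent $8/9$ for a parabola. Section 5 treats lattices and other curves. On quasi-uniform grids $\delta\asymp N^{-1/2}$, so the exponents $1$, $8/9$ and $2/3$ of $1/N$ correspond to the orders $2$, $16/9$ and $4/3$.

The exponent comes from the Szemerédi–Trotter bound [17]. We prove the thickened version that we need by counting pairs in cells, in the tradition of [6]; see [9] for deeper results on thickened incidences. The matching construction starts from rational points and lines of bounded height, and we claim no novelty for their number of incidences. For extremal configurations, including a recent self-dual one, see Solymosi and Tidor [16]. What we need, and prove, is that the incidences are almost optimally *separated* in position and direction. The passage from lines to translates of a parabola is classical and underlies Valtr's example [18]. The last part of Section 5 adapts the method of Matoušek [13] and of Alon, Bucić and Sauermann [1].

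## 2 A lower bound for schemes with 0–1 intervention matrices

### 2.1 The problem, the schemes and the hypotheses

Let $\mathbb T=\mathbb R^2/(20\mathbb Z)^2$. Differences of points of $\mathbb T$ are represented in $[-10,10)^2$, and $D(x,\rho)$ denotes a closed disc. Throughout,

$$Z=[1,2],\qquad \gamma(\zeta)=(\zeta,\phi(\zeta)),\qquad \phi\in C^\infty(Z),\quad |\phi|\le5,\quad \phi''>0, \tag{2}$$

and $\mathcal C=\gamma(Z)$. Positive constants $c,C$ depend at most on $\phi$. Constants $C_f$ may also depend on an upper bound for $\|f\|_{C^2}$.

For $f\in C^2(\mathbb T)$ let

$$\Phi^f(x)=\sup\mathbb E\Big[\int_0^\infty e^{-t}f\Big(x+\sqrt2\,W_t+\sum_{\tau_j\le t}\gamma(\zeta_j)\Big)dt-\sum_je^{-\tau_j}\Big], \tag{3}$$

where $W$ is a Brownian motion and the supremum is over impulse controls $(\tau_j,\zeta_j)$. We use the classical fact that $\Phi^f$ is the unique continuous viscosity solution of (1); see [14] and [15, Proposition 2.1].

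A *scheme* $\mathcal S$ consists of a totally ordered set $\mathcal E\subset\mathbb T$ of $N$ nodes and two operators, all independent of $f$, subject to the following hypotheses.

**S$_1$** $\ Av(x)=\sum_{y\in\mathcal E}a(x,y)(v(y)-v(x))$, where $a\ge0$ and $\sum_ya(x,y)|y-x|^2\le5$.

**S$_2$** There is a set $\mathcal J$ of pairs of nodes $(x,x')$, called *jumps*, in which the *target* $x'$ precedes the *source* $x$. There are real rewards $k(x,x')$, and

$$Bv(x)=\max\{v(x')+k(x,x'):(x,x')\in\mathcal J\},\qquad\max\emptyset=-\infty .$$

The second moment in **S$_1$** equals $4$ when $A$ agrees with $\Delta$ on quadratic polynomials. The lower bounds require no further consistency. We call the scheme *exact* if $x'-x\in\mathcal C$ and $k(x,x')=-1$ for every jump.

The discrete equation is

$$F(v)\stackrel{\rm def}{=}\max(Av-v+f,\ Bv-v)=0\quad\text{on }\mathcal E. \tag{4}$$

For small $\tau>0$ the matrix $M=I+\tau A$ is stochastic, and (4) reads $v=\max(Lv,Bv)$ with $Lv=(Mv+\tau f)/(1+\tau)$. This is the problem of [5, Section 3.2], once missing jumps are replaced by jumps to the first node with a prohibitive cost. Hence (4) has a unique solution $v^f$, and policy iteration computes it. We set

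$$e(\mathcal S,f)=\max_{\mathcal E}|v^f-\Phi^f|,\qquad\delta=\max_{y\in\mathbb T}\operatorname{dist}(y,\mathcal E).$$

### 2.2 A smooth test problem

Let $\gamma_*=\gamma(3/2)$, $y_*=(5,0)$ and $d(y)=\operatorname{dist}(-y,\mathcal C)$. Fix $\rho\in(0,1/20)$ such that $d^2$ is smooth near $D(-\gamma_*,5\rho)$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ on $D(0,4\rho)$ and supported in $D(0,5\rho)$. For $y\in[-10,10)^2$ define

$$\Phi(y)=\chi(20y)(1-|y|^2)-\chi(y+\gamma_*)\,d(y)^2-\chi(y-y_*)(1-|y-y_*|^2).$$

The three terms have disjoint supports and $|\Phi|\le1$. Since $\Phi(y)\le(1-|y|^2)_+$, we have

$$\mathbb M\Phi\le-\min(d^2,1)\le\Phi ,$$

and both inequalities are equalities on $D(-\gamma_*,\rho/5)$. Therefore $\Phi$ is a $C^\infty$ solution of (1) for the running reward

$$f_*(y)=(\Phi-\Delta\Phi)(y)-C_*\,\chi(25(y+\gamma_*)),\qquad C_*=1+120\rho^{-2}+2\|\Phi-\Delta\Phi\|_\infty .$$

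For $p\in\mathbb T$ write $f_p=f_*(\cdot-p)$, $\Phi_p=\Phi(\cdot-p)$ and $v_p=v^{f_p}$. Define

$$\epsilon(\mathcal S)=\delta^2+\sup_{p\in\mathbb T}e(\mathcal S,f_p).$$

Let $Z_0$ be a closed interval of positive length, centred at $3/2$, on which $|\gamma-\gamma_*|\le\rho/10$.

**Lemma 1** *There are constants $\epsilon_0,C_0$ with the following property. Suppose that $\epsilon=\epsilon(\mathcal S)\le\epsilon_0$, and put $r=C_0\sqrt\epsilon$. Then for every $(x_0,\zeta_0)\in\mathbb T\times Z_0$ there is a jump $(x,x')$ with*

$$|x-x_0|\le r,\qquad x'-x=(\zeta,\phi(\zeta)+\theta),\qquad|\zeta-\zeta_0|\le r,\qquad|\theta|\le r^2 . \tag{5}$$

*Proof.* Let $p_0=x_0+\gamma(\zeta_0)$, $p_1=x_0-y_*$ and $w=v_{p_0}-v_{p_1}$. For $y\in D(x_0,\rho)$ we have

$$-|y-x_0|^2\le\Phi_{p_0}(y)\le0,\qquad\Phi_{p_1}(y)=-1+|y-x_0|^2 . \tag{6}$$

At the nodes of this disc, therefore,

$$1-2|y-x_0|^2-2\epsilon\le w(y)\le1-|y-x_0|^2+2\epsilon .$$

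Let $x$ be the earliest node that maximizes $w$ in the disc. Some node lies within $\sqrt\epsilon$ of $x_0$, so $w(x)\ge1-4\epsilon\ge0$ and $|x-x_0|^2\le6\epsilon$. For small $\epsilon_0$, the nodes outside the disc are at distance at least $\rho/2$ from $x$, and $|w|\le3$ everywhere. Hypothesis **S$_1$** gives

$$Aw(x)-w(x)\le6\cdot5\cdot4\rho^{-2}=120\rho^{-2}.$$

If $Av_{p_0}-v_{p_0}+f_{p_0}$ vanished at $x$, then (4) for $p_1$ would give

$$Aw(x)-w(x)\ge f_{p_1}(x)-f_{p_0}(x)\ge C_*-2\|\Phi-\Delta\Phi\|_\infty>120\rho^{-2},$$

a contradiction. So some jump satisfies $v_{p_0}(x)=v_{p_0}(x')+k(x,x')$. On the other hand, $v_p(x)\ge v_p(x')+k(x,x')$ for every $p$.

Taking $p=p_1$ shows that $w(x')\ge w(x)$. Since $x'$ precedes $x$, it lies outside the disc, and $|x'-x|\ge\rho/2$. For general $p$, the same two relations and (6) give

$$\Phi_p(x')-\Phi_p(x)\le\Phi_{p_0}(x')-\Phi_{p_0}(x)+4\epsilon\le\Phi_{p_0}(x')+10\epsilon . \tag{7}$$

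Take $p=x'$ in (7). The left side is at least $1$, because $\Phi\le0$ outside $D(0,\rho/4)$. Thus $\Phi_{p_0}(x')\ge1-10\epsilon$. It follows that $|x'-p_0|^2\le10\epsilon$ and

$$|x'-x-\gamma(\zeta_0)|\le6\sqrt\epsilon .$$

Now write $x'-x=\gamma(\zeta_1)+d_0\nu$, where $\gamma(\zeta_1)$ is the nearest point of $\mathcal C$, $d_0\ge0$, and $\nu$ is a unit normal. Fix $\eta\in(0,\rho/5]$, depending only on $\phi$, so small that $\operatorname{dist}(\gamma(\zeta_1)+t\nu,\mathcal C)=t$ for $0\le t\le2\eta$. For small $\epsilon_0$ we have $d_0\le\eta$. With $p=x'+\eta\nu$, inequality (7) yields

$$1-\eta^2+(d_0+\eta)^2\le1+10\epsilon .$$

Hence $d_0\le5\epsilon/\eta$. Since $|\theta|\le(1+\|\phi'\|_\infty)d_0$, (5) follows. □

### 2.3 An incidence bound

**Lemma 2** *Let $r>0$ be sufficiently small. If for every $(x_0,\zeta_0)\in\mathbb T\times Z_0$ some jump satisfies (5), then $N\ge cr^{-9/4}$.*

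*Proof.* Let $m=\min\phi''$ and fix $K>\max(4/m,\|\phi'\|_\infty+2)$. For each point $(x_0,\zeta_0)$ of $(K+2)r\,\mathbb Z^3$ in $[0,1]^2\times Z_0$, *mark* one jump satisfying (5), and call $(x,\zeta)$ its label. Labels obtained from different points differ by at least $Kr$ in the maximum norm. The number $I$ of marked jumps thus satisfies

$$I\ge cr^{-3}. \tag{8}$$

Their endpoints lie well inside $[-10,10)^2$, so we may work in the plane.

We first show that two distinct nodes $y,y'$ receive marked jumps from at most one common source. Suppose that $x$ and $\tilde x$ are two such sources. The separation of labels gives $|y_1-y_1'|\ge Kr$. The function

$$g(t)=x_2+\phi(t-x_1)-\tilde x_2-\phi(t-\tilde x_1)$$

satisfies $|g|\le2r^2$ at $y_1$ and $y_1'$, and $|g'|\ge m|x_1-\tilde x_1|$ between them. Hence $|x_1-\tilde x_1|\le r$, and then $|x_2-\tilde x_2|\le\|\phi'\|_\infty r+2r^2$. The labels of $(x,y)$ and $(\tilde x,y)$ differ by less than $Kr$, so $x=\tilde x$.

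Tile the plane by half-open squares of side $s\in[r,1]$. A square receives at most $C_1s^2r^{-3}$ marked jumps: for each of the $O(1/r)$ values of $\zeta_0$, the point $x_0$ is confined to a disc of radius $O(s)$. Call a square *heavy* if it contains more than $C_2Ns^2$ nodes, and *light* otherwise. There are at most $1/(C_2s^2)$ heavy squares. By (8), we can fix $C_2$ so that they receive at most $I/2$ marked jumps in total.

The marked targets of one source lie within $r^2$ of a curve of bounded length, so they occupy at most $C_3/s$ squares. Take $s=\max(r,4C_3N/I)$. We may assume $s\le1$, since otherwise $N\ge cr^{-3}$. Let $n(x,Q)$ be the number of marked jumps from $x$ into a light square $Q$. At most $C_3N/s\le I/4$ of these numbers are nonzero, and their sum is at least $I/2$. By the uniqueness of a common source,

$$\frac I4\le\sum_{x,Q}n(x,Q)\big(n(x,Q)-1\big)\le\sum_{Q\text{ light}}|Q\cap\mathcal E|^2\le C_2N^2s^2 .$$

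If $s=r$, this gives $N\ge cr^{-5/2}$. Otherwise it gives $N^4\ge cI^3\ge cr^{-9}$. □

**Theorem 1** *Let $\phi$ satisfy (2). There is $c>0$ such that every scheme satisfying* **S$_1$** *and* **S$_2$** *obeys*

$$\delta^2+\sup_{p\in\mathbb T}e(\mathcal S,f_p)\ge cN^{-8/9}.$$

*In particular, along any sequence of schemes with $\delta=o(N^{-4/9})$, the supremum alone is eventually at least $\frac c2N^{-8/9}$.*

*Proof.* If $\epsilon(\mathcal S)$ exceeds a small fixed constant, the bound is trivial. Otherwise Lemmas 1 and 2 give $N\ge c\,\epsilon(\mathcal S)^{-9/8}$. □

The solutions $\Phi_p$ are translates of one $C^\infty$ function, so the barrier is not caused by a lack of regularity.

## 3 An error estimate on perturbed lattices

### 3.1 The diffusion operator

Divide $\mathbb T$ into $n^2$ half-open square cells of side $h=20/n$. A *perturbed lattice* is a set $\mathcal E$ with exactly one node in each cell. Then $N=n^2$ and $\delta\le\sqrt2h$. We assume that $h$ is below a small absolute constant, put $\Lambda=\log(1/h)$, and lift $\mathcal E$ periodically to $\mathbb R^2$.

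**Lemma 3** *There is an absolute constant $R\ge3$ such that every perturbed lattice carries weights with $a(x,y)=0$ for $|y-x|>Rh$, with $ch^{-2}\le a(x,y)\le Ch^{-2}$ for $|y-x|\le Rh$, and with $A=\Delta$ on polynomials of degree at most $3$. Consequently* **S$_1$** *holds and, for smooth $u$,*

$$|Au(x)-\Delta u(x)|\le Ch^2\sup_{D(x,Rh)}|\nabla^4u| . \tag{9}$$

*Proof.* Put $z_y=(y-x)/(Rh)$. On polynomials of degree at most $3$ consider the form

$$\langle P,Q\rangle=R^{-2}\sum_{|z_y|\le1}P(z_y)Q(z_y).$$

As $R\to\infty$, this Riemann sum converges to $\int_{D(0,1)}PQ$, uniformly in $x$ and $\mathcal E$. So for a large fixed $R$ there is a polynomial $P_x$, with $1/2\le P_x\le2$ on $D(0,1)$, such that $\langle P_x,Q\rangle=\int_{D(0,1)}Q$ for all $Q$ of degree at most $3$. For such $Q$ we have $\int_{D(0,1)}(Q-Q(0))=\frac\pi8\Delta Q(0)$. Hence the weights $a(x,y)=8P_x(z_y)/(\pi R^4h^2)$, for $|z_y|\le1$, have the required properties. Taylor's formula gives (9). □

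We use these weights on every perturbed lattice.

**Lemma 4** *For every nonempty $T\subset\mathcal E$ there is $w:\mathcal E\to[0,C\Lambda^2]$ such that*

$$Aw(x)\le-\frac1{h^2+\operatorname{dist}(x,T)^2}\qquad\text{for }x\notin T .$$

*Proof.* For $t$ in the lift of $T$, put $s=s_t(x)=h^2+|x-t|^2$ and $\ell=\ell_t=\log(s/h^2)$. The function $s$ varies by a bounded factor over a stencil, and

$$\Delta\ell=\frac{4h^2}{s^2},\qquad|\nabla\ell|^2=\frac4s-\frac{4h^2}{s^2},\qquad\Delta\frac{h^2}s=\frac{4h^2}{s^2}-\frac{8h^4}{s^3}.$$

Let $\Psi(\ell)=\ell+\Lambda\log(1+\ell/\Lambda)$. Then $1\le\Psi'\le2$ and $\Psi''=-\Lambda^{-1}(1+\ell/\Lambda)^{-2}$. The derivatives of $\Psi$ of orders $1$ to $4$ are bounded by an absolute constant, and $|\nabla^j\ell|\le Cs^{-j/2}$ for $1\le j\le4$. Thus (9) gives

$$A\Psi(\ell)\le\frac{4\Psi''(\ell)}s+C_1\frac{h^2}{s^2},\qquad A\frac{h^2}s\ge\frac{4h^2}{s^2}-C\frac{h^4}{s^3}. \tag{10}$$

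Let $j(x)$ be the least number of steps between adjacent cells leading from the cell of $x$ to that of $t$. If $x\ne t$, the stencil of $x$ contains a node at which $j$ equals $j(x)-1$. So for a large absolute constant $K$,

$$A(K^{-j})\ge h^{-2}(cK-C)K^{-j}\ge h^{-2}K^{-j}\quad\text{off }t .$$

The second bound in (10) is at least $h^2/s^2$, except where $s\le Ch^2$. There the deficit is $O(h^{-2})$ and $j$ is bounded. Hence, for a suitable $C_2$, the function $\beta=h^2/s+C_2K^{-j}$ satisfies $0\le\beta\le C$, and $A\beta\ge h^2/s^2$ off $t$. It follows that $\omega_t=\Psi(\ell)-C_1\beta$ satisfies $A\omega_t\le4\Psi''(\ell)/s$ off $t$.

Set $\omega=\min_t\omega_t$. The minimum is attained and $\omega$ is periodic. Suppose that $t$ attains it at $x$, and let $t'$ be a point of the lift of $T$ nearest to $x$. Since $\Psi'\ge1$ and $\beta$ is bounded, $\ell_t(x)\le\ell_{t'}(x)+C\le C\Lambda$. Thus $|\omega|\le C\Lambda$ and $s_t(x)\le Cs_{t'}(x)$. For $x\notin T$ we obtain

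$$A\omega(x)\le A\omega_t(x)\le-\frac c{\Lambda\,(h^2+\operatorname{dist}(x,T)^2)} .$$

Take $w=c^{-1}\Lambda(\omega-\min\omega)$. □

*A probabilistic interpretation.* If $T$ meets every disc of radius $r\ge h$, Lemma 4 implies that the chain with generator $A$ hits $T$ in mean time $O(r^2\Lambda^2)$. A given impulse therefore needs to be available at only one node in each such disc.

### 3.2 The estimate

Call an exact scheme *$r$-complete* if, for every $(x_0,\zeta_0)\in\mathbb T\times Z$, it has a jump $(x,x+\gamma(\zeta))$ with $|x-x_0|\le r$ and $|\zeta-\zeta_0|\le r$, and with $\zeta=\zeta_0$ when $\zeta_0$ is an endpoint of $Z$.

**Theorem 2** *Let $\mathcal S$ be an exact $r$-complete scheme on a perturbed lattice, with the weights of Lemma 3 and with $h\le r$. Then $e(\mathcal S,f)\le C_fr^2\Lambda^2$ for every $f\in C^2(\mathbb T)$.*

*Proof.* In this proof $\Phi=\Phi^f$ and $v=v^f$.

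*(i) Regularity.* By (3), $|\Phi|\le\|f\|_\infty$ and $\Phi$ is a supremum of functions with uniformly bounded Hessians. Hence $\Phi$ is semiconvex. Moreover $\Delta\Phi\le\Phi-f$, with equality outside the closed set $\mathcal I=\{\Phi=\mathbb M\Phi\}$. These relations hold in the viscosity sense, and therefore in the sense of distributions [11]. A lower bound on the Hessian and an upper bound on its trace give $\|\Phi\|_{C^{1,1}}\le C_f$. So $\mu=\Phi-\Delta\Phi-f$ satisfies $0\le\mu\le C_f$ and vanishes outside $\mathcal I$.

*(ii) Smoothing.* Let $\rho=R'h$, where $R'\ge R$ is an absolute constant chosen below. Put

$$E(z)=\frac1{4\pi}\log(\rho^2+|z|^2),\qquad\kappa=\Delta E=\frac{\rho^2}{\pi(\rho^2+|z|^2)^2},\qquad u=\kappa*\Phi ,$$

with convolution on $\mathbb R^2$. The kernel $\kappa$ is even, has integral $1$, and satisfies $\int\kappa(z)\min(|z|^2,1)\,dz\le C\rho^2\Lambda$. Each fourth derivative $\partial^4E$ is even, has integral $0$, and satisfies $|\partial^4E|\le C\rho^{-2}\kappa$. Hence, for periodic $g\in C^{1,1}$,

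$$|\kappa*g-g|\le C\rho^2\Lambda\|g\|_{C^{1,1}},\qquad|\partial^4E*g|\le C\Lambda\|g\|_{C^{1,1}} .$$

Integration by parts gives $\partial^4u=\partial^4E*\Delta\Phi=\partial^4E*(\Phi-f-\mu)$, so that

$$|\nabla^4u|\le C_f\Lambda+C\rho^{-2}\kappa*\mu .$$

The function $\kappa*\mu$ varies by at most an absolute factor over a distance $\rho$. By (9), a large $R'$ therefore ensures $|Au-\Delta u|\le C_fh^2\Lambda+\kappa*\mu$. Since $\Delta u-u+\kappa*f=-\kappa*\mu$, we obtain

$$|u-\Phi|\le C_fh^2\Lambda,\qquad-2\kappa*\mu-C_fh^2\Lambda\le Au-u+f\le C_fh^2\Lambda . \tag{11}$$

The scheme is exact, so $B\Phi\le\Phi$. Thus $F(u)\le C_fh^2\Lambda$.

*(iii) An approximate subsolution.* The function $G(x,\zeta)=\Phi(x)-\Phi(x+\gamma(\zeta))+1$ is nonnegative and $C^{1,1}$. For each $x_0\in\mathcal I$ it vanishes at some $(x_0,\zeta_0)$. At that point $\nabla_xG=0$, and also $\partial_\zeta G=0$ if $\zeta_0$ is interior. The jump supplied by $r$-completeness therefore has $G(x,\zeta)\le C_fr^2$.

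Let $T$ be the set of sources of these jumps. Then $B\Phi\ge\Phi-C_fr^2$ on $T$, and $\operatorname{dist}(x,T)\le\operatorname{dist}(x,\mathcal I)+r$. Since $\int_{|z|\ge t}\kappa=\rho^2/(\rho^2+t^2)$ and $h\le r$,

$$\kappa*\mu(x)\le\frac{C_fr^2}{r^2+\operatorname{dist}(x,\mathcal I)^2}\le\frac{C_fr^2}{h^2+\operatorname{dist}(x,T)^2}.$$

Let $\underline u=u-C_fr^2w$, with $w$ from Lemma 4 and a sufficiently large constant. If $\mathcal I=\emptyset$, take $\underline u=u$. By (11), $A\underline u-\underline u+f\ge-C_fh^2\Lambda$ off $T$, while $B\underline u-\underline u\ge-C_fr^2\Lambda^2$ on $T$. Altogether, for some $\eta=C_fr^2\Lambda^2$,

$$F(u)\le\eta,\qquad F(\underline u)\ge-\eta,\qquad|u-\Phi|\le\eta,\qquad|\underline u-\Phi|\le\eta .$$

*(iv) Comparison.* We use the convexity argument of Hanouzet and Joly [10]. If $F(g)>F(g')$ at every node, then $g\le g'$, because a positive maximum of $g-g'$ would give $F(g)\le F(g')$ at that node. The constant $m=\|f\|_\infty+1$ satisfies $F(m)\le-1$ and $F(-m)\ge1$, so $|v|\le m$. We may therefore assume $\eta\le1/2$. As $F$ is convex,

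$$F\big((1-\eta)u+\eta m\big)<0=F(v),\qquad F\big((1-2\eta)v+2\eta m\big)\le-2\eta<F(\underline u).$$

Hence $v\le(1-\eta)u+\eta m$ and $\underline u\le(1-2\eta)v+2\eta m$. These give $|v-\Phi|\le C_f\eta$. □

*Remark 1* On the square lattice, replace $Bv$ by $\mathbb M$ applied to the bilinear interpolant of $v$. This operator does not satisfy **S$_2$**. It is convex and nondecreasing, commutes with the addition of constants, and satisfies $B0=-1$ and $|B\Phi-\mathbb M\Phi|\le C_fh^2$. Monotone iteration between $-m$ and $m$ gives a solution of (4). The proof above applies with $r=2h$ and with $T$ the set of nodes within $r$ of $\mathcal I$. Interpolation thus has error at most $C_fN^{-1}\log^2N$. The barrier of Theorem 1 is therefore caused by the form of $B$ in **S$_2$**, and not by monotonicity alone.

## 4 An example attaining the barrier

In this section $\phi(\zeta)=\zeta^2$. In view of Theorem 2, we look for about $r^{-9/4}$ nodes that carry about $r^{-3}$ evenly spread exact jumps.

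### 4.1 Separated incidences between rational points and lines

Let $H$ be large and $\Pi=H/\log H$. Let $q$ range over the primes in $(H,2H]$ and $p$ over the primes in $(2H,4H]$. Each range contains $\asymp\Pi$ primes. Given $q,p$ and integers $0<i<q$, $0<j<p$, there is exactly one pair of integers $(m,l)$ with

$$pm=ij+ql,\qquad0\le m<q . \tag{12}$$

The *point* $(X,Y)=(i/q,m/q)$ and the *line* $(U,V)=(j/p,l/p)$ then satisfy $Y=UX+V$. We call $(X,Y,U,V)\in(-1,1)^4$ a *flag*. There are $\asymp\Pi^2H^2$ flags. In the next lemma, distances are taken in the maximum norm.

**Lemma 5** *There is an absolute constant $\eta>0$ such that, for all large $H$, some set of at least $c\Pi^2H^2$ flags has the following properties.*

- *(i) Distinct flags are more than $r_0=\eta H^{-4/3}$ apart.*
- *(ii) Distinct points of these flags are more than $s_0=\eta(\Pi H^2)^{-1/2}$ apart, and so are distinct lines.*

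*Proof.* The constants in this proof do not depend on $\eta$.

(i) We count ordered pairs of distinct flags at distance at most $r_0$. The data of the second flag are written $q',p',X'$, and so on. The four integers

$$\alpha=qq'(X-X'),\quad\beta=pp'(U-U'),\quad a=qp'(Y-U'X-V'),\quad b=q'p(Y'-UX'-V)$$

have absolute value at most $W=16\eta H^{2/3}$. For large $H$ we have $1\le W<H$. The identity

$$(Y-U'X-V')+(Y'-UX'-V)=(X-X')(U-U')$$

becomes

$$aq'p+bqp'=\alpha\beta . \tag{13}$$

Suppose that $q=q'$. Then the two points coincide, since $r_0<1/q$, and (12) gives $i\beta\equiv0\pmod q$. Hence $\beta=0$ and the flags coincide. Likewise, if $p=p'$, the two lines coincide and $j\alpha\equiv0\pmod p$, so $\alpha=0$ and the flags coincide. Therefore $q\ne q'$ and $p\ne p'$. This implies $\alpha\beta\ne0$, and so $(a,b)\ne(0,0)$.

The numbers $q,q',\alpha$ determine $i,i'$, and the numbers $p,p',\beta$ determine $j,j'$. By (13), the pair of flags is thus determined by $(q,q',a,b,\alpha)$ and $(p,p')$. Fix the first five numbers, and put $g=\gcd(a,b,\alpha)$ and $n=\max(|a|,|b|)$. By (13), $(p,p')$ belongs to the lattice

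$$\{(z,z')\in\mathbb Z^2:\ \alpha\text{ divides }aq'z+bqz'\}.$$

Its index is $|\alpha|/g$, because $q$ and $q'$ are primes larger than $|\alpha|$. The vector $(p,p')$ also belongs to the convex set

$$\{(z,z')\in\mathbb R^2:\ |z|,|z'|\le4H,\ \ |aq'z+bqz'|\le|\alpha|W\},$$

whose area is at most $16|\alpha|W/n$.

Different ordered pairs of distinct primes are never proportional. Order the possible vectors $(p,p')$ by slope. Consecutive vectors form with the origin nonoverlapping triangles inside the convex set, each of area at least $|\alpha|/(2g)$. So there are at most $1+32gW/n\le33gW/n$ such vectors.

For a given $g$, there are at most $2W/g$ values of $\alpha$. The sum of $g/n$ over the nonzero pairs $(a,b)\in(g\mathbb Z)^2$ with $n\le W$ is at most $8W/g$. The number of close pairs of flags is therefore at most

$$C\Pi^2\sum_{g\ge1}\frac{W^3}{g^2}\le C\eta^3\Pi^2H^2 .$$

(ii) Two distinct points at distance at most $s_0$ have $q\ne q'$. Given $q$ and $q'$, they are determined, up to a bounded number of choices, by the integers $qq'(X-X')$ and $qq'(Y-Y')$. These integers are $O(H^2s_0)$, and $H^2s_0\to\infty$. So there are at most $C\Pi^2H^4s_0^2=C\eta^2\Pi H^2$ such pairs.

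A point belongs to $O(\Pi)$ flags, because for each $p$ equation (12) determines $j$ modulo $q$. Thus at most $C\eta^2\Pi^2H^2$ flags have a point that is too close to another point. The same argument applies to lines, with $i$ determined modulo $p$ for each $q$.

Delete every flag involved in one of these coincidences. For small $\eta$, at least half of the flags remain. □

### 4.2 The grid

**Theorem 3** *Let $\phi(\zeta)=\zeta^2$. There is a sequence of exact schemes with $N\to\infty$, on perturbed lattices whose nodes are at least $h/2$ apart and with the weights of Lemma 3, such that*

$$e(\mathcal S,f)\le C_fN^{-8/9}\log^4N\qquad\text{for every }f\in C^2(\mathbb T).$$

*Proof.* *(i) From flags to jumps.* To each flag of Lemma 5 associate

$$x=(-U/2,\ V-U^2/4),\qquad x'=(X,\ Y+X^2),\qquad\zeta=X+U/2\in(0,3/2).$$

The relation $Y=UX+V$ gives $x'-x=(\zeta,\zeta^2)$. The line is a polynomial function of the source $x$. The point is a polynomial function of the target $x'$, and the flag is a polynomial function of the label $(x,\zeta)$. Hence the separations of Lemma 5 persist, up to a constant factor.

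For $(y,t)\in\mathbb T\times[-2,2]$, apply the maps

$$x\mapsto y+(x_1,\ x_2+2tx_1),\qquad x'\mapsto y+(x_1'+t,\ x_2'+2tx_1'+t^2),\qquad\zeta\mapsto\zeta+t .$$

They preserve the relation $x'-x=(\zeta,\zeta^2)$ and are uniformly bi-Lipschitz. The images whose new $\zeta$ lies in $Z$ form a *copy*. A copy fits in a square of side less than $10$, so reduction modulo $20$ does not alter its distances. Its sources have abscissas in an interval of length $1/2$, so they are at least $1/2$ away from all of its targets.

Consequently there are $\rho\asymp H^{-4/3}$ and $s\asymp(\Pi H^2)^{-1/2}$, with $s\le\rho$, such that in every copy distinct labels are more than $2\rho$ apart and distinct endpoints are at least $s$ apart. If $(y,t)$ is uniformly distributed, the image of any fixed label has constant density $1/1600$ on $\mathbb T\times Z$.

*(ii) Superposition of random copies.* Choose $O(\rho^{-3})$ balls of radius $\rho$ inside $\mathbb T\times Z$ such that every point of $\mathbb T\times Z$ is within $3\rho$ of a centre. Let

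$$J=\lceil C_1\log^3H\rceil,\qquad n=\lceil C_2\sqrt J/s\rceil,\qquad h=20/n ,$$

with $C_2$ large enough that $2h\le s$. Draw $J$ independent uniform copies in turn. From each copy accept every pair whose two endpoints are both at least $2h$ away from all endpoints accepted in earlier rounds. The set $S$ of accepted endpoints remains $2h$-separated.

At all times, a disc of radius $2\rho$ contains at most $CJ\rho^2/s^2$ points of $S$. Fix $\zeta$ and let $x$ range over a disc of radius $\rho$. The set of those $x$ for which $x$ or $x+\gamma(\zeta)$ is within $2h$ of $S$ has area at most

$$CJ\rho^2h^2/s^2\le C\rho^2/C_2^2 . \tag{14}$$

For large $C_2$, at least half of the volume of each chosen ball therefore consists of labels that would be accepted. A ball contains at most one label of a copy. So, conditionally on the earlier rounds, a given ball receives an accepted label with probability at least

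$$c\,\Pi^2H^2\rho^3\ge c/\log^2H ,$$

where $c$ does not depend on $C_1$. For large $C_1$, a union bound over the $O(H^4)$ balls shows that with positive probability every ball receives one. Fix such an outcome.

*(iii) Completion.* Let $x_0$ run over a maximal $\rho$-separated subset of $\mathbb T$, and let $\zeta\in\{1,2\}$. For each choice in turn, add a pair $(x,x+\gamma(\zeta))$ with $|x-x_0|\le\rho$ and with both endpoints at least $2h$ away from the current $S$. These additions put only $O(1)$ points in each disc of radius $2\rho$. Thus (14) continues to hold, and each addition is possible.

Every cell now contains at most one point of $S$. Put a node at the centre of each empty cell. The result is a perturbed lattice whose nodes are at least $h/2$ apart. Take all the accepted and added pairs as jumps, with reward $-1$. No node is both a source and a target, so **S$_2$** holds if the sources are listed last.

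The scheme is $4\rho$-complete, and $N=n^2\asymp H^3\log^2H$. Theorem 2 gives

$$e(\mathcal S,f)\le C_fH^{-8/3}\log^2H\le C_fN^{-8/9}(\log N)^{34/9},$$

and $34/9<4$. □

## 5 Application to lattices and to other curves

The construction of Section 4 uses irregular grids and a special curve. For exact schemes, neither can be dispensed with.

**Lemma 6** *Let $0<\tau\le1/10$ and $\phi(\zeta)=\zeta^2+\sum_{j\ge0}t_j\zeta^j/j!$, where the $t_j$ are independent and uniform on $[0,\tau]$. Then $\phi$ satisfies (2). Almost surely, for every $N$, any $N$ points of the plane contain at most $2N\log_2N$ pairs $(x,x')$ with $x'-x\in\mathcal C$.*

*Proof.* On $Z$ we have $0\le\phi\le4+\tau e^2\le5$ and $\phi''\ge2$. For the count we follow the two steps of [1], replacing their category argument by a measure argument.

We first show that, almost surely, no $\mathbb Q$-subspace of $\mathbb R^2$ of finite dimension $d$ contains $n=2d+1$ points of $\mathcal C$. Fix a rational $n\times d$ matrix $(b_{ik})$ and the coefficients $t_n,t_{n+1},\dots$ Consider the open set of $u\in(\mathbb R^2)^d$ for which the points $\sum_kb_{ik}u_k$ have distinct abscissas. If these points lie on the graph of $\phi$, Lagrange interpolation determines $(t_0,\dots,t_{n-1})$ as a smooth function of $u$. Its image is a null set, because $2d<n$. Fubini's theorem and a countable union prove the claim.

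By Edmonds' theorem [8], a finite set of vectors in which every subset $V$ satisfies $|V|\le2\operatorname{rank}V$ is a union of two independent sets. So the differences $x'-x\in\mathcal C$ that occur split into two $\mathbb Q$-independent classes. For either class, each connected component of the graph of pairs embeds in some $\mathbb Z^m$, with edges mapped to unit coordinate steps.

Finally, $n$ points of $\mathbb Z^m$ span at most $n\log_2n$ such steps. Indeed, cut them by a hyperplane orthogonal to an axis into nonempty parts of sizes $n_1\le n_2$. At most $n_1$ steps cross the cut, and $n_1\log_2n_1+n_2\log_2n_2+n_1\le n\log_2n$, so induction applies. □

**Theorem 4** *Let $\epsilon(\mathcal S)$ be defined as in Section 2.2.*

- *(i) For every $\phi$ satisfying (2), there are exact schemes with $N\to\infty$, on perturbed lattices whose nodes are at least $h/2$ apart, such that $e(\mathcal S,f)\le C_fN^{-2/3}\log^2N$ for all $f\in C^2(\mathbb T)$.*
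- *(ii) For every such $\phi$, every scheme whose nodes form a subgroup of $\mathbb T$ satisfies $\epsilon(\mathcal S)\ge cN^{-2/3}$.*
- *(iii) For almost every $\phi$ of Lemma 6, every exact scheme with $N\ge2$ satisfies $\epsilon(\mathcal S)\ge c(N\log N)^{-2/3}$.*

*Proof.* (i) Let $\rho$ be small. Start from $S=\emptyset$ and carry out step (iii) of the proof of Theorem 3. This time let $\zeta$ range over $\lceil1/\rho\rceil+1$ equally spaced points of $Z$, including its endpoints. A disc of radius $2\rho$ never contains more than $C/\rho$ points of $S$, so the forbidden area is at most $Ch^2/\rho$. This is less than $\pi\rho^2$ for a suitable $h=20/n\asymp\rho^{3/2}$. The resulting scheme is $2\rho$-complete and has $N\asymp\rho^{-3}$ nodes. Apply Theorem 2.

In (ii) and (iii) we may assume that $\epsilon(\mathcal S)$ is small. Let $r=C_0\sqrt{\epsilon(\mathcal S)}$, as in Lemma 1.

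(ii) We use the classical area argument for lattice points on convex curves; compare [12]. The nodes lift to a lattice of covolume $400/N$. Apply Lemma 1 with $\zeta_0=3/2$ and $\zeta_0=3/2\pm Kr$. This gives three lattice vectors $(\zeta,\phi(\zeta)+\theta)$ with $|\theta|\le r^2$. The second divided difference of their ordinates is $\phi''(\xi)/2+O(K^{-2})$ for some $\xi\in Z$. For a large fixed $K$, they therefore form a nondegenerate triangle of area at most $Cr^3$. This area is at least $200/N$, so $r^2\ge cN^{-2/3}$.

(iii) The marked jumps in the proof of Lemma 2 are pairs of points of the plane whose differences lie in $\mathcal C$. By (8) and Lemma 6, $cr^{-3}\le2N\log_2N$. □

*Remark 2* Up to logarithms, the best order of exact schemes on quasi-uniform grids thus lies between $4/3$ and $16/9$ for every arc satisfying (2), and both values occur. We have not determined the best order for a general arc, nor the exact powers of the logarithms. The lower bounds do not apply to grids or jumps adapted to $f$, nor to impulses along a straight segment.
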